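# A Neuron Is Known by Its Gradients: On Universality of Shifted Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial, product and higher-order neurons feed a polynomial of the input, rather than a linear form, to an activation function. A basic question about them was raised by Pinkus and Wajnryb in 1995: *for which polynomials $g$ on $\mathbb R^n$ can sums of functions of the shifts $g(x-a)$ approximate every continuous function?* They answered it for $n\le3$ and for homogeneous $g$ with $n=4$, and showed that their criterion fails beyond these cases. In this paper, we answer it in every dimension, for one polynomial and for arbitrary families of polynomials. The network is universal if and only if no nonzero homogeneous polynomial vanishes on all the gradients $\nabla g(x)$. The main step shows that a homogeneous relation $p(\nabla g)=0$ forces every function of $g$ to solve the linear equation $p(D)^{\lfloor n/2\rfloor+1}u=0$, whatever the degree of $g$. Moreover, we prove a dichotomy for smooth non-polynomial activations. Either the networks built on $g$ miss an explicit polynomial on every ball, or $W$ neurons attain the optimal linear rate $W^{-s/n}$ on the Sobolev class of order $s$.

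## 1 Introduction

A neuron aggregates its inputs into one number and then applies an activation function. When the aggregation is linear, the role of both ingredients in universal approximation is completely understood. A continuous activation must be non-polynomial [1], and the admissible weight vectors must not all lie in the zero set of a nonzero homogeneous polynomial [2], [3].

Many architectures use a polynomial aggregation instead. Radial basis function networks use the squared distance to a center [4], pi-sigma networks use products [5], and more recent designs use quadratic or higher-order polynomials [6], [7]. Consider the networks
$$
x\mapsto\sum_{j=1}^{W}c_j\,\sigma\big(\lambda_j\,g(x-a_j)+b_j\big),\qquad x\in\mathbb R^n, \tag{1}
$$
where the polynomial $g$ is prescribed and all other parameters are free. The choice $g(x)=\|x\|^2$ gives radial networks, which are universal. *Which other polynomials can take its place?*

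Pinkus and Wajnryb [8], [9] posed this problem; see also [10, Example 6.8]. An obvious necessary condition is that the shifts of $g$ separate points. They proved that it is sufficient for $n\le3$, and for $n=4$ if $g$ is homogeneous. They also showed that it is insufficient in general for $n\ge4$. To the best of our knowledge, no criterion covering these dimensions has been established. The exceptional polynomials are tied to forms with vanishing Hessian, whose classification is available only in few variables [11].

We solve the problem without classifying these polynomials. Near a point $x$, a neuron built on $g$ resembles a conventional neuron with weight vector $\nabla g(x)$. We prove that this first-order information decides universality. Our contributions are threefold:

- We show that a homogeneous algebraic relation among the partial derivatives of $g$ yields a constant-coefficient differential equation satisfied by all networks (1). Its order does not depend on the degree of $g$ (Theorem 1).
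- We characterize the universal families of polynomials in every dimension (Theorem 2). For one polynomial, the criterion is a rank test on its gradient and Hessian (Corollary 1).
- We show that every universal polynomial attains the optimal linear approximation rate on Sobolev classes (Theorem 3).

## 2 Related Works

**Density of restricted networks.** Vostrecov and Kreines [2] and Lin and Pinkus [3] characterized the sets of directions for which ridge functions are dense. Agranovsky and Quinto [12] characterized the sets of centers for which radial functions are dense in the plane. In our problem the centers are free and the polynomial is restricted.

The closest work is [8], [9]. The link between failure of density and algebraic relations among the partial derivatives originates there. For a single polynomial, we claim no novelty for the direction that derives density from the absence of such relations. Our main contribution is the converse. Table 1 compares the criteria.

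**Table 1.** Criteria for universality.

| Work | Aggregations | Dimension | Criterion |
|---|---|---|---|
| [2], [3] | any family of linear forms | all $n$ | no homogeneous relation on the weights |
| [8], [9] | one polynomial | $n\le3$ | shifts separate points |
| [9] | one homogeneous polynomial | $n=4$ | shifts separate points |
| Ours | any family of polynomials | all $n$ | no homogeneous relation on the gradients |

**Approximation rates.** Mhaskar [13] obtained the rate $W^{-s/n}$ for $W$ conventional neurons with a smooth activation, by recovering polynomials through finite differences. We use that device in the last step of Theorem 3. Maiorov [14] showed that sums of $M$ ridge functions with arbitrary profiles have the $L^2$ rate $M^{-s/(n-1)}$.

**Origins of the techniques.** Our proof reduces differential operators modulo primes. This idea underlies the $p$-supports of Kontsevich [15] and Bitoun [16], and was applied to related operators in [17]. Passing to a graded module to control torsion follows Quillen [18]. Lemma 2 is also close in spirit to the vanishing of twisted de Rham cohomology for tame polynomials without critical points [19], [20], which we do not use. Lemma 3 is a form of the classical Beurling–Pollard principle of spectral synthesis [21]. We prove both lemmas in full.

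## 3 Theory of Universality

### 3.1 Preliminaries

Let $\Pi$ be the space of real polynomials on $\mathbb R^n$, and let $\Pi_m$ be its subspace of degree at most $m$. We write $D=(\partial_1,\dots,\partial_n)$. Density in $C(\mathbb R^n)$ refers to uniform convergence on compact sets. Throughout, $\sigma$ is continuous and not a polynomial, and
$$
N=\lfloor n/2\rfloor+1 .
$$

**Definition 1 (Shifted polynomial networks).** For a nonempty family $\mathcal G\subset\Pi$, let
$$
\begin{aligned}
\mathcal N_\sigma(\mathcal G)&=\operatorname{span}\{\sigma(\lambda g(\cdot-a)+b):\ g\in\mathcal G,\ a\in\mathbb R^n,\ \lambda,b\in\mathbb R\},\\
\mathcal M(\mathcal G)&=\operatorname{span}\{\phi(g(\cdot-a)):\ g\in\mathcal G,\ a\in\mathbb R^n,\ \phi\in C(\mathbb R)\},\\
\mathcal P(\mathcal G)&=\operatorname{span}\{g(\cdot-a)^k:\ g\in\mathcal G,\ a\in\mathbb R^n,\ k\ge0\}.
\end{aligned}
$$
We call $\mathcal G$ *universal* if $\mathcal M(\mathcal G)$ is dense in $C(\mathbb R^n)$. When $\mathcal G=\{g\}$, we write $g$ in place of $\mathcal G$.

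**Definition 2 (Gradient cone).** The gradient cone of $\mathcal G$ is
$$
\Omega(\mathcal G)=\{t\nabla g(x):\ g\in\mathcal G,\ x\in\mathbb R^n,\ t\in\mathbb R\}.
$$
We denote by $I(\mathcal G)\subset\mathbb R[\xi_1,\dots,\xi_n]$ the ideal of polynomials vanishing on $\Omega(\mathcal G)$. Since $\Omega(\mathcal G)$ is a cone, this ideal is generated by finitely many homogeneous polynomials.

**Lemma 1.** *i) The three spaces in Definition 1 have the same closure in $C(\mathbb R^n)$. ii) The shifts of a polynomial $h$ span the same space as its derivatives $D^\alpha h$, $\alpha\in\mathbb N_0^n$.*

*Proof.* Both the univariate polynomials and the span of the functions $t\mapsto\sigma(\lambda t+b)$ are dense in $C(\mathbb R)$, the latter by [1]. Composing with $g(\cdot-a)$ gives i). For ii), use $h(x-a)=\sum_\alpha(-a)^\alpha D^\alpha h(x)/\alpha!$ and the linear independence of the monomials in $a$. ∎

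Let $S=\mathbb R[[\xi_1,\dots,\xi_n]]$ be the ring of formal power series, with maximal ideal $\mathfrak m$. For $F\in S$, let $F_k$ be its homogeneous part of degree $k$. The pairing $\langle F,h\rangle=(F(D)h)(0)$ identifies $S$ with the algebraic dual of $\Pi$, and $S/\mathfrak m^{k+1}$ with the dual of $\Pi_k$. It satisfies
$$
\langle FG,h\rangle=\langle F,G(D)h\rangle,\qquad \langle F,(\omega^\top x)^k\rangle=k!\,F_k(\omega). \tag{2}
$$

We need two textbook facts from commutative algebra.

**Proposition 1 (Nullstellensatz over $\mathbb Z$; [22, Theorem 4.19]).** *In a finitely generated commutative ring, every maximal ideal contains a prime number, and an element lying in all maximal ideals is nilpotent.*

**Proposition 2 (Dimension theorem; [23, Theorem 11.14]).** *For a proper ideal $\mathfrak a\subset S$, the function*
$$
H_{\mathfrak a}(k)=\dim_{\mathbb R}S/(\mathfrak a+\mathfrak m^{k+1})
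$$
*agrees for large $k$ with a polynomial whose degree is the Krull dimension of $S/\mathfrak a$.*

### 3.2 Universality: The Obstruction

The expansion of $e^{-g}p(D)e^g$ consists of $p(\nabla g)$ and many terms involving higher derivatives of $g$. The relation $p(\nabla g)=0$ removes only the first term. Nevertheless, a power of $p(D)$ removes all of them.

**Lemma 2.** *Let $g$ and $p$ be complex polynomials in $n$ variables with $p(\nabla g)\equiv0$. Then $p(D)^Ke^g=0$ for some integer $K\ge1$.*

**Sketch of proof.** Modulo a prime $\ell$, the $\ell$-th power of $e^{-g}\partial_ie^g$ is multiplication by $(\partial_ig)^\ell$. Hence the claim holds modulo $\ell$ with $K=\ell$. A finiteness argument and the Nullstellensatz then give one exponent that works in characteristic zero.

*Proof.* Let $A\subset\mathbb C$ be the ring generated by $1$ and the coefficients of $g$ and $p$. Put $M=A[x_1,\dots,x_n]$ and $R=A[\xi_1,\dots,\xi_n]$. The operators
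$$
T_if=e^{-g}\partial_i(fe^g)=\partial_if+(\partial_ig)f
$$
commute and preserve $M$. Thus $M$ is an $R$-module under $q\cdot f=q(T)f$. We must show that $p(T)^K1=0$ for some $K$.

**Step 1: Reduce modulo a prime.** Let $\ell$ be a prime, and fix $i$ and $f\in M$. Write
$$
f(x+te_i)=\sum_{\nu\ge0}f_\nu t^\nu,\qquad g(x+te_i)-g(x)=\sum_{r\ge1}\gamma_rt^r .
$$
Here $f_\nu,\gamma_r\in M$, with $f_0=f$ and $\gamma_1=\partial_ig$. The polynomial $T_i^\ell f$ is $\ell!$ times the coefficient of $t^\ell$ in $f(x+te_i)\exp(\sum_r\gamma_rt^r)$. Therefore,
$$
T_i^\ell f=\sum_{\nu+m_1+2m_2+\cdots=\ell}\ \frac{\ell!}{m_1!\,m_2!\cdots}\ f_\nu\,\gamma_1^{m_1}\gamma_2^{m_2}\cdots .
$$
Each numerical coefficient is an integer, since $\sum_rm_r\le\ell$. It is divisible by $\ell$ unless $m_1=\ell$. Hence
$$
T_i^\ell f\equiv(\partial_ig)^\ell f\pmod{\ell M}.
$$
Write $p=\sum_\alpha c_\alpha\xi^\alpha$. Taking $\ell$-th powers is additive modulo $\ell$ in both $R$ and $M$, so
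$$
p(T)^\ell1\equiv\sum_\alpha c_\alpha^\ell\,T^{\ell\alpha}1\equiv\sum_\alpha c_\alpha^\ell(\nabla g)^{\ell\alpha}\equiv p(\nabla g)^\ell=0\pmod{\ell M}. \tag{3}
$$

**Step 2: Discard finitely many primes.** Define $R$-submodules $M_j=\sum_{|\beta|\le j}R\cdot x^\beta$, with $M_{-1}=0$. They increase and exhaust $M$. From $T_kx_i-x_iT_k=\delta_{ik}$ we obtain
$$
x_i\,q(T)f=q(T)(x_if)-\frac{\partial q}{\partial\xi_i}(T)f .
$$
It follows that $x_iM_j\subset M_{j+1}$, and that multiplication by $x_i$ induces $R$-linear maps
$$
X_i:M_j/M_{j-1}\to M_{j+1}/M_j .
$$
These maps commute. Thus $\operatorname{gr}M=\bigoplus_{j\ge0}M_j/M_{j-1}$ is a module over the commutative Noetherian ring $R[X_1,\dots,X_n]$, generated by the class of $1$.

The elements of finite additive order form a submodule of $\operatorname{gr}M$. This submodule is finitely generated, so one integer $\tau\ge1$ annihilates it. Consequently, multiplication by any prime $\ell\nmid\tau$ is injective on $\operatorname{gr}M$.

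For such a prime, suppose $f\in M$ and $\ell f\in M_0$. If $f\in M_j\setminus M_{j-1}$ with $j\ge1$, then its class in $M_j/M_{j-1}$ is nonzero and is annihilated by $\ell$. This is impossible, so $f\in M_0$. We have proved
$$
M_0\cap\ell M=\ell M_0\qquad(\ell\nmid\tau). \tag{4}
$$

**Step 3: Return to characteristic zero.** Let
$$
B=R/\{q\in R:\ q(T)1=0\}.
$$
This is a finitely generated commutative ring, and $q\mapsto q(T)1$ identifies it with $M_0$ as an $R$-module. By (3) and (4), the class of $p^\ell$ lies in $\ell B$ for every prime $\ell\nmid\tau$.

By Proposition 1, any maximal ideal of $B$ contains a prime $\ell$. If $\ell\mid\tau$, the ideal contains $\tau$. Otherwise it contains $p^\ell$, and hence $p$. Thus $\tau p$ lies in every maximal ideal and is nilpotent in $B$. This means that $\tau^Kp(T)^K1=0$ for some $K$. Since $M\subset\mathbb C[x]$, we can cancel $\tau^K$. ∎

Lemma 2 gives no bound on $K$. We obtain one from the boundedness of $e^{i\lambda g}$ for real $g$ and $\lambda$.

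**Lemma 3.** *Let $u:\mathbb R^n\to\mathbb C$ be bounded and smooth, and let $p_1,\dots,p_N$ be real homogeneous polynomials. If $p_j(D)^Ku=0$ for all $j$ and some $K$, then $p_1(D)\cdots p_N(D)u=0$.*

*Proof.* By homogeneity, the hypothesis says that $p_j^K\widehat u=0$, where $\widehat u$ is the distributional Fourier transform. Fix $\chi\in C_c^\infty(\mathbb R^n)$. For $t\in\mathbb R^N$, put
$$
\psi_t=\chi\,e^{i(t_1p_1+\dots+t_Np_N)},\qquad \Phi(t)=\widehat u(\psi_t).
$$
The function $\Phi$ is smooth and $\partial_{t_j}^K\Phi=0$ for each $j$. Hence $\Phi$ is a polynomial.

Let $\rho=1+\|t\|$. Since the $p_j$ are real, $\|D^\alpha\psi_t\|_{L^2}\le C_\alpha\rho^{|\alpha|}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|\widehat{\psi_t}\|_{L^1}\le\big\|(1+\|x\|/\rho)^{-n}\big\|_{L^2}\ \big\|(1+\|x\|/\rho)^{n}\,\widehat{\psi_t}\big\|_{L^2}\le C\rho^{n/2}.
$$
Thus $|\Phi(t)|\le C\|u\|_\infty\rho^{n/2}$, and $\deg\Phi\le n/2<N$. In particular,
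$$
0=\partial_{t_1}\cdots\partial_{t_N}\Phi(0)=i^N\,(p_1\cdots p_N\widehat u)(\chi).
$$
Since $\chi$ is arbitrary, the claim follows. ∎

**Theorem 1.** *Let $g\in\Pi$, and let $q$ belong to the $N$-th power of the ideal $I(g)$. Then*
$$
q(D)f=0\qquad\text{for every } f\in\mathcal M(g),
$$
*in the sense of distributions. In particular, this holds for $q=p^N$ whenever $p$ is a real homogeneous polynomial with $p(\nabla g)\equiv0$.*

*Proof.* It suffices to consider $q=p_1\cdots p_N$ with homogeneous $p_j\in I(g)$. Fix $\lambda\in\mathbb R$. By homogeneity, $p_j(\nabla(i\lambda g))\equiv0$. Lemma 2 gives an integer $K$ such that $p_j(D)^Ke^{i\lambda g}=0$ for all $j$. Lemma 3 then gives $q(D)e^{i\lambda g}=0$.

This identity holds for all real $\lambda$. Differentiating it at $\lambda=0$ yields $q(D)g^k=0$ for every $k$. The equation $q(D)f=0$ is preserved by shifts, linear combinations and locally uniform limits, so Lemma 1 completes the proof. ∎

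**Remark 1.** The exponent $N$ depends only on the input dimension. A single operator $p(D)^N$ therefore annihilates the neurons built on *all* real polynomial solutions of $p(\nabla g)=0$. This is what allows families of unbounded degree in the next subsection.

### 3.3 Universality: The Criterion

For $g\in\Pi$, define
$$
V_k(g)=\operatorname{span}\{D^\alpha g^j:\ j\le k,\ \alpha\in\mathbb N_0^n\},\qquad
\mathcal R_j(g)=\operatorname{span}\{(\omega^\top x)^j:\ \omega\in\Omega(g)\},
$$
with $\mathcal R_0(g)=\mathbb R$. Let $d=\max\{1,\deg g\}$. By Lemma 1, $V_k(g)\subset\mathcal P(g)\cap\Pi_{dk}$.

**Lemma 4.** $\dim V_k(g)\ge\sum_{j=0}^k\dim\mathcal R_j(g)$.

*Proof.* For each $j\le k$, choose points $a$ such that the polynomials $(\nabla g(a)^\top x)^j$ form a basis of $\mathcal R_j(g)$. The corresponding polynomials $(g(x+a)-g(a))^j$ belong to $V_k(g)$ by Lemma 1. Their lowest homogeneous parts are the chosen basis elements, so together they are linearly independent. ∎

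**Theorem 2.** *Let $\mathcal G\subset\Pi$ be any nonempty family. Then*
$$
(\omega^\top x)^k\in\mathcal P(\mathcal G)\qquad\text{for all }\omega\in\Omega(\mathcal G),\ k\ge0. \tag{5}
$$
*Moreover, the following statements are equivalent:*

1. *$\mathcal G$ is universal, or equivalently $\mathcal N_\sigma(\mathcal G)$ is dense in $C(\mathbb R^n)$.*
2. *$\mathcal P(\mathcal G)=\Pi$.*
3. *No nonzero homogeneous polynomial $p$ satisfies $p(\nabla g)\equiv0$ for all $g\in\mathcal G$.*
4. *The conventional neurons $\sigma(\omega^\top x+b)$, with $\omega\in\Omega(\mathcal G)$ and $b\in\mathbb R$, have dense span in $C(\mathbb R^n)$.*

*If a real polynomial $p$ violates statement 3, then $p^N$ has positive distance from $\mathcal M(\mathcal G)$ in $L^1(U)$ for every open ball $U$.*

**Sketch of proof.** We study the ideal of power series annihilating $\mathcal P(g)$. Theorem 1 confines its zero set to the algebraic closure of the gradient cone. Lemma 4 shows that it has at least the dimension of that cone. Since the cone is irreducible, the two coincide, which gives (5). The equivalences then follow from (5) and Theorem 1.

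*Proof.* **Step 1: Pass to ideals.** To prove (5), fix $g\in\mathcal G$. Let $J\subset S$ be the annihilator of $\mathcal P(g)$. Since $\mathcal P(g)$ contains $1$ and is closed under differentiation, (2) shows that $J$ is a proper ideal. By linear algebra, $\mathcal P(g)$ is in turn the annihilator of $J$. Hence
$$
H_J(k)=\dim\big(\mathcal P(g)\cap\Pi_k\big).
$$

Let $\widehat I$ be the kernel of the homomorphism
$$
S\to\mathbb R[x][[t]],\qquad F\mapsto F(t\nabla g(x))=\sum_kt^kF_k(\nabla g(x)).
$$
The target is an integral domain, so $\widehat I$ is prime. A series belongs to $\widehat I$ exactly when all its homogeneous parts belong to $I(g)$. Since $I(g)$ has finitely many homogeneous generators, $\widehat I=I(g)S$. By (2),
$$
H_{\widehat I}(k)=\sum_{j=0}^k\dim\mathcal R_j(g).
$$

**Step 2: Compare dimensions.** Lemma 4 gives $H_J(dk)\ge H_{\widehat I}(k)$ for every $k$. By Proposition 2, the Krull dimensions satisfy $\dim S/J\ge\dim S/\widehat I$.

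Choose a prime ideal $\mathfrak p\supset J$ with $\dim S/\mathfrak p=\dim S/J$. Theorem 1 gives $I(g)^N\subset J$, so $\mathfrak p\supset\widehat I$. A strict inclusion between these prime ideals would imply $\dim S/\mathfrak p<\dim S/\widehat I$. Therefore $\mathfrak p=\widehat I$, and $J\subset\widehat I$.

By (2), every element of $J$ now annihilates $(\omega^\top x)^k$ for $\omega\in\Omega(g)$. Thus $(\omega^\top x)^k\in\mathcal P(g)$, which proves (5).

**Step 3: Prove sufficiency.** Assume statement 3. By (2), no nonzero form of degree $k$ annihilates all the powers $(\omega^\top x)^k$ with $\omega\in\Omega(\mathcal G)$. These powers therefore span the homogeneous polynomials of degree $k$. Statement 2 follows from (5), and it implies statement 1 by the Weierstrass theorem.

**Step 4: Prove necessity.** Suppose that $p$ violates statement 3. Taking its real or imaginary part, we may assume that $p$ is real. Write $q=p^N=\sum_\alpha q_\alpha x^\alpha$. Since $q$ is homogeneous, $q(D)q$ is the positive constant $\eta=\sum_\alpha\alpha!\,q_\alpha^2$.

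Choose $\chi\in C_c^\infty(U)$ with $\int\chi=1$. For each $f\in\mathcal M(\mathcal G)$, Theorem 1 gives
$$
\int_U(q-f)\,q(-D)\chi\,dx=\eta .
$$
Consequently,
$$
\|q-f\|_{L^1(U)}\ge\frac{\eta}{\|q(-D)\chi\|_\infty}>0 .
$$
This proves the last assertion and shows that statement 1 implies statement 3.

Finally, the family of linear forms $\{\omega^\top x:\omega\in\Omega(\mathcal G)\}$ has the same gradient cone as $\mathcal G$. Applying the equivalence of statements 1 and 3 to this family gives the equivalence of statements 4 and 3. ∎

**Corollary 1 (Rank test).** *Let $g_1,\dots,g_c\in\Pi$. The functions*
$$
\Phi\big(g_1(x-a),\dots,g_c(x-a)\big),\qquad \Phi\in C(\mathbb R^c),\ a\in\mathbb R^n,
$$
*have dense span in $C(\mathbb R^n)$ if and only if the $n\times(c+n)$ matrix*
$$
\Big[\ \nabla g_1(x)\ \ \cdots\ \ \nabla g_c(x)\ \ \ \sum_{j=1}^ct_j\nabla^2g_j(x)\ \Big] \tag{6}
$$
*has rank $n$ for some $(t,x)\in\mathbb R^c\times\mathbb R^n$. In particular:*

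- *A polynomial $g$ is universal if and only if $[\,\nabla g\ \ \nabla^2g\,]$ has rank $n$ at some point.*
- *A homogeneous $g$ of degree at least two is universal if and only if $\det\nabla^2g\not\equiv0$.*

*Proof.* Let $\mathcal G=\operatorname{span}\{g_1,\dots,g_c\}$. Powers of linear forms span the polynomials on $\mathbb R^c$, so the space in question has the same closure as $\mathcal P(\mathcal G)$. By Theorem 2, it is dense exactly when $I(\mathcal G)=0$. This says that the $n$ components of $\sum_jt_j\nabla g_j(x)$ are algebraically independent polynomials in $(t,x)$. By the Jacobian criterion, that holds exactly when their Jacobian matrix (6) has rank $n$ somewhere.

For homogeneous $g$ of degree $d\ge2$, Euler's identity $(\nabla^2g)x=(d-1)\nabla g$ makes the first column redundant. ∎

**Remark 2.** Corollary 1 settles the problem of Pinkus and Wajnryb. Theorem 2 also shows that its two versions, density and exact reproduction of all polynomials, are equivalent. Since $\Phi$ is arbitrary, a failure of the rank test cannot be repaired by placing a deep network on top of the features at each center.

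### 3.4 Universality: The Rate on Sobolev Classes

A universal polynomial could still be expensive to use. We now show that the choice of $g$ affects only the constant in the following bound.

**Definition 3 (Sobolev class).** For an integer $s\ge1$, let $\mathcal F_{s,n}$ be the unit ball of $W^{s,\infty}([0,1]^n)$.

**Proposition 3 (see [24]).** *i) There is a constant $C_{s,n}$ such that, for every $m\ge1$, each $f\in\mathcal F_{s,n}$ is within $C_{s,n}m^{-s}$ of $\Pi_m$ in the uniform norm on $[0,1]^n$. ii) If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, then some $b\in\mathbb R$ satisfies $\sigma^{(i)}(b)\ne0$ for all $i\ge0$.*

**Theorem 3.** *Let $n\ge2$, let $g$ be universal, and let $\sigma\in C^\infty(\mathbb R)$ be non-polynomial. There is a constant $C_g$ with the following property. For all $s,m\ge1$, there is a fixed set of neurons $\sigma(\lambda g(x-a)+b)$ such that:*

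1. *it contains at most $C_gm^n$ neurons and uses at most $C_gm^{n-1}$ distinct centers $a$;*
2. *its span approximates every $f\in\mathcal F_{s,n}$ uniformly on $[0,1]^n$ with error at most $(1+2C_{s,n})m^{-s}$.*

**Sketch of proof.** First, a dimension count shows that derivatives of the first $O(m)$ powers of $g$ span a space containing $\Pi_m$. Next, a differential relation for $e^{\lambda g}$ bounds the order of differentiation needed in one direction by a constant. Lastly, finite differences turn the remaining derivatives into neurons.

*Proof.* Let $d=\deg g$, which is at least one by universality.

**Step 1: Bound the powers.** We claim that
$$
\Pi_m\subset V_k(g),\qquad k=nd^{\,n-1}m. \tag{7}
$$
Otherwise, some $F\in S$ annihilates $V_k(g)$ but not $\Pi_m$. Its lowest nonzero homogeneous part has degree $\mu\le m$. Since $V_k(g)$ is closed under differentiation, $F(D)V_k(g)=0$.

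The map $F(D):\Pi_{dk}\to\Pi_{dk-\mu}$ is onto, because its transpose is the injective map $S/\mathfrak m^{dk-\mu+1}\to S/\mathfrak m^{dk+1}$ given by multiplication by $F$. Hence
$$
\begin{aligned}
\dim V_k(g)&\le\dim\Pi_{dk}-\dim\Pi_{dk-\mu}\le m\binom{dk+n-1}{n-1}\\
&\le md^{\,n-1}\binom{k+n-1}{n-1}=\frac{k}{k+n}\binom{k+n}{n}.
\end{aligned}
$$
On the other hand, $I(g)=0$ by Theorem 2, so $\mathcal R_j(g)$ contains all forms of degree $j$. Lemma 4 then gives $\dim V_k(g)\ge\binom{k+n}{n}$. This contradiction proves (7).

**Step 2: Find a differential relation.** For $i+l+|\alpha|\le L$, the function $e^{-\lambda g}\lambda^i\partial_\lambda^lD^\alpha e^{\lambda g}$ is a polynomial in $(\lambda,x)$ of degree at most $dL$. Choose $L$ so large that
$$
\binom{L+n+2}{n+2}>\binom{dL+n+1}{n+1}.
$$
These polynomials are then linearly dependent. Thus
$$
\sum_{|\alpha|\le\kappa}Q_\alpha\,D^\alpha e^{\lambda g}=0,\qquad Q_\alpha=\sum_{i+l\le L}c_{il\alpha}\lambda^i\partial_\lambda^l, \tag{8}
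$$
where $Q_\alpha\ne0$ for some $|\alpha|=\kappa$. Choose a unit vector $v$ with $\sum_{|\alpha|=\kappa}v^\alpha Q_\alpha\ne0$. From now on, use orthonormal coordinates in which $v$ is the last basis vector. In these coordinates, the coefficient $Q$ of $\partial_n^\kappa$ in (8) is nonzero.

We have $Q\lambda^j=\sum_{|\nu|\le L}\rho_\nu(j)\lambda^{j+\nu}$, with polynomials $\rho_\nu$ that are not all zero. Let $\nu_0$ be the least index with $\rho_{\nu_0}\not\equiv0$. Choose $j_0\ge L$ such that $\rho_{\nu_0}(j)\ne0$ for $j>j_0$. Expanding $e^{\lambda g}$ and extracting the coefficient of $\lambda^{j+\nu_0}$ in (8) gives, for $j>j_0$,
$$
\partial_n^\kappa g^j\in\operatorname{span}\Big(\{\partial_n^\kappa g^i:\ i<j\}\cup\{D^\alpha g^i:\ \alpha_n<\kappa,\ i\le j+2L\}\Big). \tag{9}
$$

**Step 3: Reduce the derivatives in one direction.** Put $\kappa'=\max\{\kappa,dj_0+1\}$. We claim that, for all $\beta$ and $j$,
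$$
D^\beta g^j\in\operatorname{span}\{D^\alpha g^i:\ \alpha_n<\kappa',\ i\le j+2L\beta_n\}. \tag{10}
$$
We use lexicographic induction on $(\beta_n,j)$. If $\beta_n<\kappa'$, the claim is immediate. If $\beta_n\ge\kappa'$ and $j\le j_0$, then $D^\beta g^j=0$.

In the remaining case, apply $D^{\beta-\kappa e_n}$ to (9). The resulting terms are either $D^\beta g^i$ with $i<j$, or $D^{\beta'}g^i$ with $\beta'_n\le\beta_n-1$ and $i\le j+2L$. The induction hypothesis places both kinds in the span in (10).

Let $K=(1+2Ld)k$. Since $D^\alpha g^i=0$ for $|\alpha|>di$, (7) and (10) yield
$$
\Pi_m\subset\operatorname{span}\{D^\alpha g^i:\ i\le K,\ \ \alpha_1,\dots,\alpha_{n-1}\le dK,\ \ \alpha_n<\kappa'\}. \tag{11}
$$

**Step 4: Construct and count the neurons.** Choose $b$ as in Proposition 3. Then
$$
\partial_\lambda^i\partial_a^\alpha\,\sigma\big(\lambda g(x-a)+b\big)\Big|_{\lambda=0,\,a=0}=(-1)^{|\alpha|}\sigma^{(i)}(b)\,D^\alpha g^i(x).
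$$
Each generator in (11) is therefore a uniform limit on the cube, as $\delta\to0$, of scaled forward differences. All these differences use only the neurons with
$$
\lambda\in\delta\{0,\dots,K\},\qquad a\in\delta\big(\{0,\dots,dK\}^{n-1}\times\{0,\dots,\kappa'-1\}\big).
$$
There are $\kappa'(dK+1)^{n-1}$ centers and $K+1$ neurons per center. Since $\kappa'$ and $K/m$ depend only on $g$, this gives the required counts.

As $\Pi_m$ is finite-dimensional, we can fix $\delta$ so that every $h\in\Pi_m$ is within $m^{-s}\|h\|_\infty$ of the span of these neurons, with norms taken on the cube. Given $f\in\mathcal F_{s,n}$, choose $h\in\Pi_m$ with $\|f-h\|_\infty\le C_{s,n}m^{-s}$. Then $\|h\|_\infty\le1+C_{s,n}$, and the total error is at most $(1+2C_{s,n})m^{-s}$. ∎

**Remark 3.** With $W$ neurons, the error in Theorem 3 is $O(W^{-s/n})$. No linear space of dimension $W$ has a better order on $\mathcal F_{s,n}$, and neither does any method with $O(W)$ parameters chosen continuously in $f$ [25]. Grouping the neurons by center gives the error $O(M^{-s/(n-1)})$ for sums of $M$ functions $\phi_j(g(x-a_j))$. These are the exponents known for conventional neurons and ridge functions [13], [14].

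## 4 Illustrative Examples

### 4.1 Universal Aggregations

For the product unit $g=x_1\cdots x_n$, we have $\nabla g=g\cdot(1/x_1,\dots,1/x_n)$ wherever $g\ne0$. Its gradient cone contains every vector with nonzero entries. For $g(X)=\det X$ on square matrices, we have $\nabla g=(\det X)X^{-\top}$ at invertible $X$, so the gradient cone contains every invertible matrix. Both polynomials are universal and attain the rate in Theorem 3.

The polynomial $g=x_1+x_2^2$ on $\mathbb R^2$ has a singular Hessian everywhere, yet it passes the rank test. The gradient column in Corollary 1 is therefore needed for nonhomogeneous polynomials.

### 4.2 Non-universal Aggregations

Consider the attention scores $g_1=x^\top z$ and $g_2=y^\top z$ of two keys $x,y\in\mathbb R^r$ and a query $z\in\mathbb R^r$, with $r\ge2$. Their shifts span a space containing all linear functions, so they separate points. However,
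$$
\nabla(t_1g_1+t_2g_2)=(t_1z,\ t_2z,\ t_1x+t_2y),
$$
whose first two blocks are parallel. A $2\times2$ minor gives a homogeneous relation. Hence sums of shifted functions of the two scores are not dense.

Next, let $X\in\mathbb R^{2r\times3}$ with $r\ge2$, let $J_0$ be the standard symplectic matrix, and put $g(X)=\|X^\top J_0X\|_F^2$. Then
$$
\nabla g=4J_0X\,(X^\top J_0X)^\top .
$$
The last factor is a skew-symmetric $3\times3$ matrix, so $\nabla g$ has rank at most two. Any $3\times3$ minor gives a homogeneous relation, and $g$ is not universal.

### 4.3 Necessity of the Hypotheses

Shifts cannot be omitted. The gradients of $\|x\|^2$ fill $\mathbb R^n$, but the functions of $\|x\|^2$ are all radial.

Polynomials cannot be replaced by general continuous algebraic functions either. Let $g(x)=x_3+\|x'\|$ on $\mathbb R^3$, where $x'=(x_1,x_2)$. Wherever it exists, the gradient satisfies $\xi_1^2+\xi_2^2=\xi_3^2$. Nevertheless, the functions $\phi(g(\cdot-a))$ have dense span.

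To see this, let a compactly supported signed measure $\mu$ annihilate them. For $t>0$, let $\mu_t$ be the projection of $e^{-tx_3}\mu$ to the $x'$-plane. The choice $\phi(y)=e^{-ty}$ gives $\mu_t*e^{-t\|\cdot\|}=0$. The Fourier transform of $e^{-t\|\cdot\|}$ is positive, so $\mu_t=0$ for every $t>0$. The Stone–Weierstrass theorem gives $\mu=0$, and density follows from the Hahn–Banach theorem.

## 5 Discussion and Conclusion

We have characterized the universal families of shifted polynomial neurons in every dimension. Such a family is universal exactly when the conventional neurons whose weights lie in its gradient cone are universal. For a single polynomial, Table 2 summarizes the two possible outcomes.

**Table 2.** The dichotomy for a polynomial $g$ on $\mathbb R^n$, $n\ge2$.

| Maximal rank of $[\,\nabla g\ \ \nabla^2g\,]$ | Span of shifted powers | Approximation by networks (1) |
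|---|---|---|
| equal to $n$ | all polynomials | universal, with rate $W^{-s/n}$ for smooth $\sigma$ |
| less than $n$ | annihilated by some $p(D)^N\ne0$ | $p^N$ cannot be approximated on any ball |

In the non-universal case, our results bound the closure from both sides. It contains all continuous ridge functions with directions in $\Omega(\mathcal G)$, and it is annihilated by $I(\mathcal G)^N$. We do not know whether $N$ can always be replaced by $1$. If it can, then $\mathcal P(g)$ is exactly the span of the ridge powers in (5).

## References

[1] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[2] B. A. Vostrecov and M. A. Kreines, "Approximation of continuous functions by superpositions of plane waves," *Dokl. Akad. Nauk SSSR*, vol. 140, 1961.

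[3] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *J. Approx. Theory*, vol. 75, 1993.

[4] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Computation*, vol. 3, 1991.

[5] Y. Shin and J. Ghosh, "The pi-sigma network: An efficient higher-order neural network for pattern classification and function approximation," *IJCNN*, 1991.

[6] F. Fan, W. Cong, and G. Wang, "A new type of neurons for machine learning," *Int. J. Numer. Methods Biomed. Eng.*, vol. 34, 2018.

[7] G. G. Chrysos et al., "Deep polynomial neural networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, 2022.

[8] A. Pinkus and B. Wajnryb, "Multivariate polynomials: A spanning question," *Constr. Approx.*, vol. 11, 1995.

[9] A. Pinkus and B. Wajnryb, "A problem of approximation using multivariate polynomials," *Russian Math. Surveys*, vol. 50, 1995.

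[10] A. Pinkus, "Density in approximation theory," *Surveys in Approximation Theory*, vol. 1, 2005, arXiv:math/0501328.

[11] P. Gordan and M. Noether, "Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet," *Math. Ann.*, vol. 10, 1876.

[12] M. L. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.*, vol. 139, 1996.

[13] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Computation*, vol. 8, 1996.

[14] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[15] M. Kontsevich, "Holonomic D-modules and positive characteristic," *Japan. J. Math.*, vol. 4, 2009.

[16] T. Bitoun, "On the p-supports of a holonomic D-module," *Invent. Math.*, vol. 215, 2019.

[17] A. van den Essen, D. Wright, and W. Zhao, "On the image conjecture," *J. Algebra*, vol. 340, 2011.

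[18] D. Quillen, "On the endomorphism ring of a simple module over an enveloping algebra," *Proc. Amer. Math. Soc.*, vol. 21, 1969.

[19] S. A. Broughton, "Milnor numbers and the topology of polynomial hypersurfaces," *Invent. Math.*, vol. 92, 1988.

[20] A. Dimca and M. Saito, "On the cohomology of a general fiber of a polynomial map," *Compositio Math.*, vol. 85, 1993.

[21] J.-P. Kahane, *Séries de Fourier absolument convergentes*. Springer, 1970.

[22] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[23] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[24] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[25] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.
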